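\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Off}{\mathfrak{O}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rel}{\mathbf{Rel}}
\title{Localize and Randomize: Fast Rates from Two Playouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a localized version of the random playout theorem of Rakhlin, Shamir and Sridharan. Their method calls an offline optimization oracle, and its regret is bounded by a global Rademacher complexity. We show that the midpoint of two playouts has regret bounded by offset complexities, provided the covariates are i.i.d.\ or arrive in random order. The responses are adversarial and the class need not be convex.

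For a class of $N$ functions and a strongly convex loss, two oracle calls per round give regret $O(\log N\,\log(eT/\log N))$, in place of $O(\sqrt{T\log N})$. We prove that this rate is optimal among oracle-efficient methods. For the logarithmic loss, and for the square loss with a wide enough range of responses, the regret is within a factor $O(\log T)$ of the fixed-design minimax value for every class. Against smoothed adversaries we obtain a $T^{1/3}$ rate.
\end{abstract}

\section{Introduction}

We consider online prediction by a learner who can reach the comparison class $\F$ only through an offline optimization routine. Rakhlin, Shamir and Sridharan \cite{RSS} gave a general way to design such learners. One bounds the value of the game by a relaxation, and then replaces the expectation over the future by a single simulated future, called a \emph{random playout}. The resulting regret is of the order of the classical Rademacher complexity \cite[Lemmas 11, 17 and 20]{RSS}; see also \cite{CS}. For $N$ static experts and a convex Lipschitz loss, it is $O(\sqrt{T\log N})$ with two oracle calls per round. The same paper obtains fast rates by localization, but its playout bounds are not localized. For the square and logarithmic losses they are far from the $O(\log N)$ regret of Vovk's algorithm \cite{Vovk}, which enumerates the class.

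Playouts and perturbed leaders have since been carried to i.i.d.\ covariates \cite{Bistro}, to smoothed adversaries \cite{BDGR,HHSY}, to unknown covariate distributions \cite{BuzHaz,VBRS}, and to near-optimal bandit algorithms \cite{BanHaj}. To our knowledge, every oracle-efficient bound for a general class and adversarial responses still grows at least as fast as $\sqrt T$, whatever the curvature of the loss. For the logarithmic loss and smoothed covariates, Bhatt, Haghtalab and Shetty \cite{BHS} obtained a $T^{4/5}$ rate and asked whether regret must be traded against computation. Chen and Yu \cite{ChenYu} ask for an oracle-efficient method for smoothed regression. There is also an obstruction. Wu \cite{Wu} showed that, when the covariates come in a worst-case order and $N=2^{\lfloor T^\beta\rfloor}$ with $0<\beta<1$, polynomially many oracle calls cannot avoid $\Omega(\sqrt{T\log N})$ mistakes, even on realizable data. The static-experts bound of \cite{RSS} is therefore tight for the square loss, and a faster rate needs an assumption on the order.

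We show that shuffling is enough. If the covariates are i.i.d., or are a random permutation of a known list, then the same oracle and the same number of calls give regret $O(\log N\log(eT/\log N))$. The learner draws two independent playouts and predicts with the midpoint of the two leaders. A leader can be unstable only if the playouts tend to disagree, and when they disagree the midpoint gains from the curvature of the loss. For a general class this gives a harmonic sum of offset complexities, which we then bound by the minimax value. We also prove a matching lower bound, so the extra logarithm over Vovk's rate is the exact worst-case price of using an oracle.

Several ingredients come from earlier work. Offset complexities are due to \cite{RS14,LRS}. Combining two functions to overcome non-convexity is familiar from statistical aggregation \cite{Audibert,KRV}. Treating the current covariate as one more simulated point appears in \cite{HHSY,BanHaj}. Our lower bound uses Wu's method \cite{Wu} of hiding a subclass from the oracle. What is new is the cancellation of instability against disagreement, its realization for the logarithmic loss, and the resulting rates.

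Section~\ref{sec:value} sets up the game, and Section~\ref{sec:meta} gives the method and its regret bound. Sections~\ref{sec:sc} and~\ref{sec:log} treat strongly convex and logarithmic losses. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:more} weakens the assumptions on the covariates. All proofs are in the Appendix.

\paragraph{Notation:} We write $x_{s:t}$ for $(x_s,\ldots,x_t)$ and $[T]$ for $\{1,\ldots,T\}$. Logarithms are natural, and $\log_+u=\max\{0,\log u\}$. The symbols $\epsilon,\epsilon_i$ denote independent uniform signs. The simplex over a finite set $\Y$ is $\Delta(\Y)$, and $H(a,b)^2=\sum_y(\sqrt{a(y)}-\sqrt{b(y)})^2$.

\section{The Game and Its Value}\label{sec:value}

Let $\A$ be a set of predictions and let $\F\subseteq\A^\X$. On round $t$ a covariate $x_t$ is revealed. The learner then picks $\hat y_t\in\A$ while Nature simultaneously picks $y_t\in\Y$. Nature may use everything that has happened so far. We write
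\[
L_t(f)=\sum_{s=1}^t\ell(f(x_s),y_s),\qquad
\Reg_T=\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\F}L_T(f).
\]
If the loss can be infinite, Nature must keep $\inf_fL_t(f)$ finite.

Until Section~\ref{sec:more}, the sequence $x_{1:T}$ is \emph{exchangeable}, neither player sees a covariate before its round, and the learner can sample from the conditional law of $x_{t+1:T}$ given $x_{1:t}$. One example is i.i.d.\ covariates from a distribution that can be sampled. Another is the transductive game of \cite{RSS} with its known list of covariates presented in uniformly random order.

A \emph{score} is a function $S(f)=\sum_ic_i(f(z_i))$ with finitely many terms and a finite maximum. The oracle returns a maximizer of a given score. We assume that suprema over $\F$ are attained and measurable, and that ties are broken by a measurable rule depending only on the function $S$. This is automatic for a finite class listed in a fixed order.

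Our benchmark is the value of the game in which both players know the covariates in advance and computation is free:
\[
\Val(x_{1:n})=\inf_{\hat y_1}\sup_{y_1}\cdots\inf_{\hat y_n}\sup_{y_n}\ \Reg_n,
\qquad \Val_n=\E\,\Val(x_{1:n}).
\]
All our losses are convex, so randomization would not lower this value.

\section{The Relaxation and the Two-Playout Meta-Algorithm}\label{sec:meta}

The method needs a way to average two predictions and a perturbation suited to the loss. The following condition concerns one covariate at a time. In our examples it holds for every class $\F$.

\begin{assumption}\label{asm}
There are a pseudometric $d$ on $\A$, an operation $\diamond:\A\times\A\to\A$, and a random function $\xi:\A\to\mathbb R$ with $\E\sup_a|\xi(a)|<\infty$ and $\E\xi(a)=0$ for all $a$, such that the following hold.
\begin{enumerate}
\item For all $a,b,y$,
\begin{equation}\label{eq:curv}
\ell(a\diamond b,y)\le\tfrac12\ell(a,y)+\tfrac12\ell(b,y)-2d(a,b)^2 .
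\end{equation}
\item Given a score $S$ and a covariate $x$, let $g$ maximize $S(f)+\xi(f(x))$ and put $A=\E_\xi\,\xi(g(x))$. There is a \emph{vote} $v=v(S,x)\in\A$ with
\begin{align}
\ell(v,y)+\sup_f\,[S(f)-\ell(f(x),y)]&\le\sup_fS(f)+2A,\label{eq:stab}\\
\E_\xi\,d(g(x),v)^2&\le A/2,\label{eq:close}
\end{align}
where \eqref{eq:stab} holds for every $y$ for which the supremum on the left is finite.
\end{enumerate}
\end{assumption}

The quantity $A$ measures how strongly the leader reacts to noise placed at $x$. The length of a playout will be random, with law
\[
\pi_m(n)=\frac{2(n+1)}{m(m+1)},\qquad n=0,\ldots,m-1 .
\]
On round $t$ we use $m_t=\min\{t,T-t+1\}$, and we set $m_0=1$.

\begin{algorithm}[h]
\caption{Two-Playout Meta-Algorithm}\label{alg}
\begin{algorithmic}
\FOR{$t=1$ to $T$}
\STATE Observe $x_t$ and draw $n\sim\pi_{m_t}$
\STATE Draw $z_{1:n}$ from the law of $x_{t+1:t+n}$ given $x_{1:t}$, and independent copies $\xi_{1:n}$ of $\xi$
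\STATE Form the playout $S(f)=-L_{t-1}(f)+\sum_{i=1}^n\xi_i(f(z_i))$
\STATE Form a second playout $S'$ in the same way, with all draws independent
\STATE Predict $\hat y_t=v(S,x_t)\diamond v(S',x_t)$ and observe $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define the \emph{offset complexity} by
\[
\Off(x_{1:n})=\sup_{b_{1:n}\in\A^n}\E_\xi\sup_{f\in\F}\sum_{i=1}^n\Big[5\,\xi_i(f(x_i))-d(f(x_i),b_i)^2\Big],
\qquad\Off_n=\E\,\Off(x_{1:n}).
\]
Taking $b_i=f_0(x_i)$ for some $f_0\in\F$ shows that $\Off\ge0$. The negative term localizes the supremum near the center $b$. Both the covariates and the center are sequences rather than trees.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, for every strategy of Nature, Algorithm~\ref{alg} satisfies
\[
\E[\Reg_T]\le4\sum_{n=1}^T\frac{\Off_n}{n}.
\]
\end{theorem}

The proof follows the relaxation method of \cite{RSS}, with
\begin{equation}\label{eq:rel}
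\Rel_t=\E_{n\sim\pi_{m_t}}\Phi_t(n),\qquad
\Phi_t(n)=\E\sup_f\Big[-L_t(f)+\sum_{i=1}^n\xi_i(f(x_{t+i}))\Big],
\end{equation}
where the expectation in $\Phi_t$ is conditional on the first $t$ rounds. In \cite{RSS} the playout covers the whole future, so the relaxation starts at the global Rademacher complexity. Here it starts at zero and the noise is introduced gradually. The gain in \eqref{eq:curv} offsets both the new noise and the instability of the leader. The random length lets us express these two costs through the same playout.

\section{Strongly Convex Losses}\label{sec:sc}

Let $\A=[-1,1]$. Suppose that each $\ell(\cdot,y)$ is $L$-Lipschitz and $\lambda$-strongly convex on $\A$, so that
\begin{equation}\label{eq:sc}
\ell\big(\tfrac{a+b}2,y\big)\le\tfrac12\ell(a,y)+\tfrac12\ell(b,y)-\tfrac\lambda8(a-b)^2 .
\end{equation}

\begin{lemma}\label{lem:sc}
Assumption~\ref{asm} holds with $a\diamond b=\frac{a+b}2$, $d(a,b)^2=\frac\lambda{16}(a-b)^2$, $\xi(a)=L\epsilon a$, and $v(S,x)=f_0(x)$ for a maximizer $f_0$ of $S$.
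\end{lemma}

On each round the learner thus minimizes $L_{t-1}(f)-L\sum_i\epsilon_if(z_i)$ for two independent draws and averages the two predictions. As in \cite[Lemma 20]{RSS}, each objective is the cumulative loss plus a linear term. The learner needs to know neither $\lambda$ nor the size of $\F$. For $\lambda=0$, $\Off_n$ is $5L$ times the Rademacher complexity, and we recover the square-root rates. For $\lambda>0$ the same algorithm does better.

\begin{corollary}\label{cor:rates}
Let $\lambda>0$. If $|\F|=N\ge2$, then
\[
\E[\Reg_T]\le\frac{800L^2}{\lambda}\,\log N\,\Big(1+\log_+\frac{T}{\log N}\Big).
\]
More generally, let $\mathcal N(\delta)$ bound the empirical $L_2$ covering numbers of $\F$ on all samples. If $\log\mathcal N(\delta)=O(k\log(2/\delta))$ for $\delta\le1$, the expected regret is $O(k\log^2(2T))$. If $\log\mathcal N(\delta)=O(\delta^{-p})$ with $0<p<2$, it is $O(T^{p/(p+2)})$.
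\end{corollary}

The last bound is $T$ times the usual rate $T^{-2/(p+2)}$ of nonparametric regression. For the square loss we can bypass entropy and compare with the value itself.

\begin{theorem}\label{thm:sq}
Let $\ell(a,y)=(a-y)^2$ and $\Y=[-M,M]$ with $M\ge10$, and put $L=2(M+1)$. For every class $\F$ we have $\Off(x_{1:n})\le6L^2\,\Val(x_{1:n})$. Hence
\[
\E[\Reg_T]\le24L^2\sum_{n=1}^T\frac{\Val_n}n\le24L^2(1+\log T)\,\Val_T .
\]
\end{theorem}

\section{Logarithmic Loss}\label{sec:log}

Now let $\Y$ be finite, $\A=\Delta(\Y)$ and $\ell(a,y)=-\log a(y)$. We write $f(y|x)$ for the mass that $f(x)$ gives to $y$. This loss is not Lipschitz, and we do not truncate probabilities. Instead we change the perturbation. Let $(G_y)_{y\in\Y}$ be independent standard Gumbel variables shifted to have mean zero, and set
\begin{equation}\label{eq:gumbel}
\xi(a)=\max_{y}\,[\log a(y)+G_y].
\end{equation}
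The law of $\xi(a)$ does not depend on $a$. This identity also underlies the bounds of Hazan and Jaakkola on partition functions \cite{HJ}. As the vote we use the sequential normalized maximum likelihood rule \cite{RR}, applied to the perturbed score.

\begin{lemma}\label{lem:log}
Assumption~\ref{asm} holds with the perturbation \eqref{eq:gumbel}, with $d=H/2$, and with
\[
(a\diamond b)(y)\propto\sqrt{a(y)b(y)},\qquad v(S,x)(y)\propto\sup_f\,e^{S(f)}f(y|x).
\]
\end{lemma}

A round takes $2|\Y|$ oracle calls. Each maximizes a likelihood jointly over $f$ and over labels for the simulated covariates, where label $y$ at $z_i$ earns a Gumbel bonus. This asks more of the oracle than the plain maximum likelihood used in \cite{BHS}.

\begin{theorem}\label{thm:log}
For the logarithmic loss and every class $\F$ we have $\Off(x_{1:n})\le800\,\Val(x_{1:n})$. Hence
\[
\E[\Reg_T]\le3200\sum_{n=1}^T\frac{\Val_n}n\le3200\,(1+\log T)\,\Val_T .
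\]
\end{theorem}

The constants do not depend on the alphabet. If $\Val_n=O(n^\alpha)$ with $\alpha>0$, the regret is $O(T^\alpha)$, with no extra logarithm. For $N$ experts and binary outcomes $\Val_n\le\min\{n,\log N\}$, and we obtain the rate of Corollary~\ref{cor:rates}. When $\X$ is a single point there is no stochastic assumption, and the theorem applies to the coding of individual sequences. The proof is a contraction argument for Shtarkov sums. A comparison principle of this type for Gaussian models is due to Mourtada \cite{Mourtada}.

\section{The Price of the Oracle}\label{sec:lower}

For $N$ experts the value is $O(\log N)$, and the harmonic sum loses a logarithm. We now show that every oracle-efficient method loses it. Consider binary classes, with an oracle that takes any $w\in\mathbb R^\X$ and returns the whole of a function maximizing $\sum_xw(x)f(x)$. On a binary class every score is affine, once infinite penalties are replaced by large finite ones. This oracle therefore answers all the queries used above.

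\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $T\ge2$, $Q\ge1$ and $\max\{T,Q\}^{100}\le N\le e^T$. Let the covariates be a uniformly random permutation of $\X=[T]$, or i.i.d.\ uniform on $\X=[T^2]$. Consider any randomized learner whose only access to the class is through at most $Q$ oracle calls. There are a class $\F\subseteq\{\pm1\}^\X$ with $|\F|\le N$, an order for breaking ties, and $h\in\F$, such that on the labels $y_t=h(x_t)$ the expected number of mistakes is at least
\[
c\,\log N\,\Big(1+\log\frac T{\log N}\Big).
\]
\end{theorem}

Here $h$ has zero loss. A prediction that rounds to the wrong label costs at least $1$ under the square loss and at least $\log2$ under the logarithmic loss. In this range of $N$, our finite-class bounds are thus optimal up to constants for both losses.

\section{Further Examples}\label{sec:more}

\subsection{Smoothed Adversaries}

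Drop exchangeability, and let Nature draw $x_t$ from an adaptively chosen distribution whose density with respect to a distribution $D$ is at most $1/\sigma$. The learner can sample from $D$. Worst-case covariates on a finite domain are the case $\sigma=1/|\X|$.

\begin{proposition}\label{prop:smooth}
Under Assumption~\ref{asm}, run Algorithm~\ref{alg} with a fixed length $n$ and with $z_{1:n}$ i.i.d.\ from $D$. If $\bar\Off$ bounds $\Off$ on all sequences of length at most $n+1$, then
\[
\E[\Reg_T]\le\E\sup_f\sum_{i=1}^n\xi_i(f(z_i))+\frac{T\,\bar\Off}{\sigma(n+1)} .
\]
For $|\F|=N\ge2$ and a strongly convex Lipschitz loss or the logarithmic loss, a suitable $n$ gives expected regret $O\big((T/\sigma)^{1/3}(\log N)^{2/3}+\log N\big)$.
\end{proposition}

The previous exponents of $T$ were $1/2$ for convex Lipschitz losses \cite{BDGR,HHSY} and $4/5$, with the weaker oracle, for the logarithmic loss \cite{BHS}.

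\subsection{Unknown Distribution}

If Nature is oblivious, past covariates can take the place of simulated ones.

\begin{proposition}\label{prop:unknown}
Let Assumption~\ref{asm} hold and let the covariates be i.i.d.\ from an unknown distribution. Suppose that $y_t=\eta_t(x_t)$ for arbitrary measurable functions $\eta_{1:T}$ fixed before the game. Then two playouts per round, with no extra samples, give $\E[\Reg_T]\le12\sum_{n=1}^T\Off_n/n$.
\end{proposition}

We do not know whether these rates are attainable when the distribution is unknown and Nature is also adaptive, as in \cite{BuzHaz,VBRS}. We also do not know whether the exponent $1/3$ is optimal.

\appendix
\section{PROOFS}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $m_0=m_T=1$, definition \eqref{eq:rel} gives $\Rel_0=0$ and $\Rel_T=-\inf_fL_T(f)$. We bound the expectation of $\ell(\hat y_t,y_t)+\Rel_t-\Rel_{t-1}$. Condition on the first $t-1$ rounds. The remaining covariates are then exchangeable.

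Write $x=x_t$, and let $v,v'$ be the votes of $S,S'$. Let $\xi_0$ be a further independent copy of $\xi$, and let $g$ maximize $S(f)+\xi_0(f(x))$. Jensen's inequality and $S(g)\le\sup S$ give, for every $S$ and $x$,
\begin{equation}\label{eq:incr}
0\le\E_{\xi_0}\sup_f\,[S(f)+\xi_0(f(x))]-\sup_fS(f)\le\E_{\xi_0}\,\xi_0(g(x)).
\end{equation}

\emph{One round.} Fix $x$ and $y_t$. The two playouts are i.i.d., and $\Rel_t=\E\sup_f[S(f)-\ell(f(x),y_t)]$. By \eqref{eq:curv} and \eqref{eq:stab},
\[
\E\,\ell(\hat y_t,y_t)+\Rel_t\le\E\sup_fS(f)+2\,\E\,\xi_0(g(x))-2\,\E\,d(v,v')^2 .
\]
The triangle inequality gives $-2d(v,v')^2\le2d(g(x),v)^2-d(g(x),v')^2$. Using \eqref{eq:close},
\begin{equation}\label{eq:round}
\E\,\ell(\hat y_t,y_t)+\Rel_t\le\E\sup_fS(f)+\E\big[3\,\xi_0(g(x))-d(g(x),v')^2\big].
\end{equation}
The right side does not depend on $y_t$. From now on we also average over $x$.

\emph{Lengthening the playout.} Put $m=m_t$ and $\Phi=\Phi_{t-1}$. Given $n$, the sequence $(x,z_{1:n})$ has the law of $x_{t:t+n}$. By exchangeability, $z_{1:n}$ has the law of $x_{t:t+n-1}$. Therefore
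\[
\E\sup_fS(f)=\E_{\pi_m}\Phi(n),\qquad\E\sup_f\,[S(f)+\xi_0(f(x))]=\E_{\pi_m}\Phi(n+1).
\]
The function $\Phi$ is nondecreasing by Jensen's inequality. The distribution function of $\pi_m$ is $P_m(n)=\min\{1,\frac{(n+1)(n+2)}{m(m+1)}\}$, which is nonincreasing in $m$. So if $m\le m_{t-1}$, then $\E_{\pi_m}\Phi(n)\le\Rel_{t-1}$. Otherwise $m=m_{t-1}+1\ge2$, and for $n\le m-2$,
\[
P_{m-1}(n)-P_m(n)=\frac{n+2}{m-1}\,\pi_m(n)\le2\pi_m(n).
\]
Summation by parts then gives
\[
\E_{\pi_m}\Phi(n)-\Rel_{t-1}=\sum_{n=0}^{m-2}[P_{m-1}(n)-P_m(n)]\,[\Phi(n+1)-\Phi(n)]\le2\,\E_{\pi_m}[\Phi(n+1)-\Phi(n)].
\]
In both cases \eqref{eq:incr} yields $\E\sup_fS(f)\le\Rel_{t-1}+2\,\E\,\xi_0(g(x))$. Substituting into \eqref{eq:round},
\begin{equation}\label{eq:deficit}
\E[\ell(\hat y_t,y_t)+\Rel_t]-\Rel_{t-1}\le\E\big[5\,\xi_0(g(x))-d(g(x),v')^2\big].
\end{equation}

\emph{Symmetrization.} Write $v'=\mu_\omega(x)$, where $\omega$ is the random seed used to generate the second playout. The seed is independent of $x$, $\xi_0$ and the draws defining $S$. Condition on $\omega$ and on the length $n$ of $S$, and put $z_0=x$. The pairs $(z_i,\xi_i)$, $0\le i\le n$, are exchangeable, and $g$ is a symmetric function of them. The right side of \eqref{eq:deficit}, so conditioned, equals
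\begin{equation}\label{eq:symm}
\frac1{n+1}\,\E\sum_{i=0}^n\big[5\,\xi_i(g(z_i))-d(g(z_i),\mu_\omega(z_i))^2\big]\le\frac{\E\,\Off(z_{0:n})}{n+1}.
\end{equation}
For the inequality, fix $z_{0:n}$, take $b_i=\mu_\omega(z_i)$, and replace $g$ by a supremum over $\F$.

After averaging over the past, $z_{0:n}$ has the law of $x_{1:n+1}$. Round $t$ therefore contributes at most
\[
\sum_{n=0}^{m_t-1}\pi_{m_t}(n)\frac{\Off_{n+1}}{n+1}=\frac2{m_t(m_t+1)}\sum_{n=1}^{m_t}\Off_n .
\]
Each value of $m_t$ occurs at most twice, $\Off_n\ge0$, and $\sum_{m\ge n}\frac2{m(m+1)}=\frac2n$. Summing over $t$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sc}}]
Inequality \eqref{eq:curv} is \eqref{eq:sc}. Taking $a=1$ and $b=-1$ in \eqref{eq:sc} shows that $\lambda\le2L$.

Let $g_\epsilon$ maximize $S(f)+L\epsilon f(x)$. Then $L\epsilon(g_\epsilon(x)-v)\ge S(f_0)-S(g_\epsilon)\ge0$, and so $A=L\,\E|g_\epsilon(x)-v|$. Since $|g_\epsilon(x)-v|\le2$,
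\[
\E\,d(g_\epsilon(x),v)^2\le\tfrac\lambda8\,\E|g_\epsilon(x)-v|\le A/4,
\]
which gives \eqref{eq:close}. For \eqref{eq:stab}, every $f$ and $y$ satisfy
\begin{align*}
\ell(v,y)+S(f)-\ell(f(x),y)&\le\max_\epsilon\,[S(f)+L\epsilon(f(x)-v)]\\
&\le\max_\epsilon\,[S(g_\epsilon)+L|g_\epsilon(x)-v|]\le S(f_0)+2A.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rates}}]
Fix $b$ and write $h_i=f(x_i)-b_i$. After subtracting the mean-zero term $5L\sum_i\epsilon_ib_i$, the sum in the definition of $\Off$ becomes $\sum_i[5L\epsilon_ih_i-\frac\lambda{16}h_i^2]$. Since $\cosh u\le e^{u^2/2}$, its moment generating function at $\theta=\lambda/(200L^2)$ is at most $1$. Hence $\Off\le\theta^{-1}\log N$. Also $\Off(x_{1:n})\le5Ln$. The first claim follows from Theorem~\ref{thm:main}, the bound $\lambda\le2L$, and
\[
\sum_{n=1}^T\min\{\alpha,\beta/n\}\le\int_0^T\min\{\alpha,\beta/s\}\,ds\le\beta\big(1+\log_+(\alpha T/\beta)\big).
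\]
For the other claims, apply the chaining bound for offset Rademacher averages \cite{LRS} to $\F-b$. It states that for $0\le\alpha\le\gamma$, and a constant $C$ depending only on $L$ and $\lambda$,
\[
\Off(x_{1:n})\le C\Big(\log\mathcal N(\gamma)+n\alpha+\sqrt n\int_\alpha^\gamma\sqrt{\log\mathcal N(\delta)}\,d\delta\Big).
\]
In the first case, $\alpha=\gamma=1/n$ gives $\Off_n=O(k\log(2n))$. In the second, $\alpha=0$ and $\gamma=n^{-1/(p+2)}$ give $\Off_n=O(n^{p/(p+2)})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sq}}]
Put $\theta=1/(20L)\le1/8$. We first show that for bounded weights $u(f)\ge0$ and numbers $a_f,b\in[-1,1]$,
\begin{equation}\label{eq:contr}
\E\sup_fu(f)\,e^{\theta\epsilon(a_f-b)-\theta^2(a_f-b)^2/2}\le\E\sup_fu(f)\,(1+\epsilon a_f/2).
\end{equation}
The exponential is at most $1+\epsilon r_f$, where $r_f=\tanh(\theta(a_f-b))$ and $|r_f|\le1/4$. Let $(u,a,r)$ and $(u',a',r')$ belong to the maximizers of $u(f)(1+r_f)$ and $u(f)(1-r_f)$. By symmetry assume $u\ge u'$, and put $\kappa=\frac12u'|a-a'|-\frac32(u-u')$. As $|r-r'|\le\theta|a-a'|$, twice the left side of \eqref{eq:contr} is at most
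\[
u(1+r)+u'(1-r')=2u-(u-u')(1-r)+u'(r-r')\le2u+\kappa/2 .
\]
Twice the right side is at least $2u$. With $s\in\{\pm1\}$ such that $s(a-a')=|a-a'|$, it is also at least $u(1+sa/2)+u'(1-sa'/2)\ge2u+\kappa$. Since $\kappa/2\le\max\{0,\kappa\}$, this proves \eqref{eq:contr}.

Here $\lambda=2$, and $5L\epsilon h-h^2/8=100L^2(\theta\epsilon h-\theta^2h^2/2)$. Use Jensen's inequality, and then apply \eqref{eq:contr} to one coordinate at a time with the other signs fixed. This gives
\[
\Off(x_{1:n})\le100L^2\log\E\sup_f\prod_{i=1}^n\big(1+\epsilon_if(x_i)/2\big).
\]
The function $\psi_i(a)=\log(1+\epsilon_ia/2)$ has $|\psi_i'|\le1$ and $\psi_i''\le-1/9$ on $[-1,1]$. Take any deterministic strategy with regret at most $V$ on $x_{1:n}$, and feed it $y_i=\hat y_i+9\psi_i'(\hat y_i)\in[-10,10]$. For every $a\in[-1,1]$,
\[
\psi_i(a)-\psi_i(\hat y_i)\le\psi_i'(\hat y_i)(a-\hat y_i)-\tfrac1{18}(a-\hat y_i)^2=\tfrac1{18}\big[(\hat y_i-y_i)^2-(a-y_i)^2\big].
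\]
Thus $\sup_f\prod_i(1+\epsilon_if(x_i)/2)\le e^{V/18}\prod_i(1+\epsilon_i\hat y_i/2)$. The last product has mean $1$, because $\hat y_i$ depends only on $\epsilon_{1:i-1}$. Letting $V\downarrow\Val(x_{1:n})$ gives $\Off\le6L^2\Val$.

Finally, $\Val_n$ is nondecreasing, since in an extra round Nature can respond with the prediction of the current leader. The regret bounds follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:log}}]
Write $G_y=-\log\tau_y-\gamma_0$, with $\tau_y$ independent standard exponentials and $\gamma_0$ Euler's constant. Then $\xi(a)=-\log\min_y(\tau_y/a(y))-\gamma_0$. The minimum is again a standard exponential, so $\E\xi(a)=0$. Also $|\xi(a)|\le\log|\Y|+\max_y|G_y|$.

Inequality \eqref{eq:curv} holds because $\log\sum_y\sqrt{a(y)b(y)}=\log(1-H(a,b)^2/2)\le-H(a,b)^2/2$. If the supports are disjoint, its right side is infinite and $a\diamond b$ may be arbitrary. We also record that
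\begin{equation}\label{eq:hell}
a\le Rb\ \text{ coordinatewise}\quad\Longrightarrow\quad H(a,b)^2\le2(1-R^{-1/2})\le\log R .
\end{equation}
Normalize so that $\sup S=0$. Put $q(y)=\sup_fe^{S(f)}f(y|x)$ and $Z=\sum_yq(y)\ge1$, so that $v=q/Z$. The left side of \eqref{eq:stab} equals $\log Z$. Exchanging the maxima over $f$ and $y$ gives
\[
S(g)+\xi(g(x))=\max_y\,[\log q(y)+G_y]=\log Z+\xi(v).
\]
Hence $A=\log Z-\E S(g)\ge\log Z\ge0$, which proves \eqref{eq:stab}. Moreover $g(x)\le Ze^{-S(g)}v$. By \eqref{eq:hell}, $\E H(g(x),v)^2\le A$, which proves \eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:mgf}
For the perturbation \eqref{eq:gumbel} and $0\le\theta\le1/2$, we have $\E\,e^{\theta(\xi(a)-\xi(b))}\le e^{2\theta^2H(a,b)^2}$.
\end{lemma}
\begin{proof}
Let $R=\xi(a)-\xi(b)$. Fix $s\ge0$ and put $c_y=\max\{e^{-s}a(y),b(y)\}$. The minimizer $y^*$ of $\tau_y/c_y$ equals $y$ with probability $c_y/\sum_{y'}c_{y'}\le c_y$. If $c_{y^*}=b(y^*)$, then $R\le s$. Therefore
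\[
\Prob(R>s)\le e^{-s}\sum_{y:\,a(y)>b(y)}a(y)\,\mathbf 1\{s<r_y\},\qquad r_y=\log\frac{a(y)}{b(y)}\in(0,\infty].
\]
Let $\psi(s)=e^{\theta s}-1-\theta s$. By convexity, $\psi'(s)\le2\theta^2(e^{s/2}-1)$ for $s\ge0$. Since $\int_0^r(e^{s/2}-1)e^{-s}ds=(1-e^{-r/2})^2$,
\[
\E\,\psi(R_+)=\int_0^\infty\psi'(s)\,\Prob(R>s)\,ds\le2\theta^2\sum_{y:\,a(y)>b(y)}\big(\sqrt{a(y)}-\sqrt{b(y)}\big)^2 .
\]
The same bound holds for the negative part $R_-$, with $a$ and $b$ exchanged. As $\E R=0$ and $\psi(-s)\le\psi(s)$ for $s\ge0$, we get $\E e^{\theta R}=1+\E\psi(R)\le1+2\theta^2H(a,b)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:log}}]
By Shtarkov's theorem \cite{Shtarkov},
\[
\Val(x_{1:n})=\log\sum_{y_{1:n}}\sup_f\prod_{i=1}^nf(y_i|x_i).
\]
In particular $\Val_n$ is nondecreasing. Put $\theta=1/160$. We claim that for bounded weights $u(f)\ge0$ and $a_f,b\in\Delta(\Y)$,
\begin{equation}\label{eq:contr2}
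\E\sup_fu(f)\,e^{\theta(\xi(a_f)-\xi(b))-8\theta^2H(a_f,b)^2}\le Z,\qquad Z=\sum_y\sup_fu(f)\,a_f(y).
\end{equation}
We may assume $u\not\equiv0$. Let $\tilde u(f)=u(f)e^{-8\theta^2H(a_f,b)^2}$ attain its maximum $m$ at $f_0$, and write $p=a_{f_0}$. Define
\[
q(y)=\sup_f\frac{\tilde u(f)}m\,a_f(y),\qquad W=\sum_yq(y),\qquad s=q/W .
\]
Then $p\le Ws$. So $W\ge1$, and \eqref{eq:hell} gives $H(s,b)^2\le2H(p,b)^2+2\log W$. Because $\tilde u(f)/m\le1$,
\[
\frac{\tilde u(f)}m\,e^{\theta\xi(a_f)}\le\Big(\frac{\tilde u(f)}m\,e^{\xi(a_f)}\Big)^\theta\le W^\theta e^{\theta\xi(s)} .
\]
By Lemma~\ref{lem:mgf} and $\theta+4\theta^2\le1/2$, the left side of \eqref{eq:contr2} is at most
\[
mW^\theta e^{2\theta^2H(s,b)^2}\le mW^{1/2}e^{4\theta^2H(p,b)^2}=\sqrt{mW\cdot u(f_0)} .
\]
Both $mW$ and $u(f_0)$ are at most $Z$, which proves the claim.

Now $5\xi-H^2/4=800(\theta\xi-8\theta^2H^2)$. Subtracting the mean-zero terms $5\xi_i(b_i)$ and using Jensen's inequality,
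\[
\Off(x_{1:n})\le800\sup_{b}\,\log\E\sup_f\prod_{i=1}^ne^{\theta(\xi_i(f(x_i))-\xi_i(b_i))-8\theta^2H(f(x_i),b_i)^2}.
\]
Apply \eqref{eq:contr2} for $i=n,\ldots,1$ in turn, each time taking $u$ to be the product of the other factors. Each step replaces the expectation over $\xi_i$ by a sum over $y_i$, and the $i$th factor by $f(y_i|x_i)$. The result is the Shtarkov sum. Theorem~\ref{thm:main} completes the proof.
\end{proof}

The next lemma is Wu's density bound \cite{Wu}, restated for a random subset with independent elements. The use of hypercontractivity is also taken from there.

\begin{lemma}\label{lem:hide}
Let $B$ contain each element of a finite set $U$ independently with probability $1/3$, and let $Y\in\{\pm1\}^U$ be random. Suppose that, given $B$, the restriction $Y|_B$ has density at most $N$ with respect to the uniform law, while $Y|_{U\setminus B}$ is uniform and independent of $Y|_B$. Then $\Prob(Y\in E)\le N^{1/4}\sqrt\delta$ for every set $E$ of uniform measure $\delta$.
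\end{lemma}
\begin{proof}
Let $\varphi_B$ be the density of $Y$ given $B$, and let $\varphi=\E\varphi_B$. The Fourier coefficient $\hat\varphi_B(I)$ vanishes unless $I\subseteq B$. By Cauchy--Schwarz, $\hat\varphi(I)^2\le3^{-|I|}\,\E\hat\varphi_B(I)^2$. The hypercontractive inequality \cite[Chapter 9]{OD} states that $\sum_I3^{-|I|}\hat\phi(I)^2\le\|\phi\|_{4/3}^2$ for every function $\phi$ on the cube. Since $0\le\varphi_B\le N$ and $\varphi_B$ has mean $1$, we have $\|\varphi_B\|_{4/3}\le N^{1/4}$. Thus $\|\varphi\|_2\le N^{1/4}$, and $\Prob(Y\in E)\le\|\varphi\|_2\sqrt\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We draw $(\F,h)$ at random, independently of the covariates, and bound the average number of mistakes. With probability at least $1/2$ the covariates are distinct. Fix such a sequence and the learner's random bits. We may assume that on every transcript the learner makes its predictions and uses at most $Q$ calls. Note that $N\ge2^{100}$, and put
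\[
k=\lfloor\tfrac1{10}\log N\rfloor\ge6,\qquad J=\lfloor\log_3(T/k)\rfloor\ge0,\qquad K=\lceil N^{9/10}\rceil .
\]

\emph{The class.} Let $h\in\{\pm1\}^\X$ be uniform. Let $U_0=\X$, and let $U_{j+1}$ keep each point of $U_j$ independently with probability $1/3$. For $j=0,\ldots,J$, level $j$ consists of $K$ functions that equal $h$ outside $U_j$ and have fresh independent uniform values on $U_j$. The class consists of all levels together with $h$, so its size is at most $(J+1)K+1\le N$. Ties are broken by lowest level and then by index, with $h$ last.

Phase $0$ consists of the rounds $t\le k$. For $1\le j\le J$, phase $j$ consists of the rounds $k3^{j-1}<t\le k3^j$. We show that each phase has at least $k/6$ mistakes in expectation. This suffices, since $k\ge\frac1{20}\log N$ and $J+1\ge\max\{1,\log_3(T/\log N)\}$.

\emph{A restricted run.} Fix $j$. Let $\mathcal G$ consist of the sets $U_0,\ldots,U_j$, the levels $0,\ldots,j$, and the values of $h$ outside $U_j$. Given $\mathcal G$, the values of $h$ on $U_j$ are independent and uniform. Run the learner for $k3^j$ rounds with the true labels, but with an oracle that sees only the levels $0,\ldots,j$. In this run it errs with probability $1/2$ on each $x_t\in U_j$. Phase $j$ contains at least $2k/3$ such rounds in expectation, and hence at least $k/3$ mistakes. It remains to show that the true run departs from the restricted one with probability at most $1/T$, because $k/3-1\ge k/6$.

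\emph{A fixed query.} Call $\mathcal G$ good if every open halfspace of $\{\pm1\}^{U_j}$ with uniform measure above $N^{-4/5}$ contains the restriction of a level-$j$ function. By the Sauer--Shelah lemma, halfspaces cut out at most $2^{(|\X|+1)^2}$ subsets. Since $(|\X|+1)^2\le4N^{1/25}\le N^{1/10}/2$, a union bound gives
\[
\Prob(\mathcal G\text{ is not good})\le2^{(|\X|+1)^2}e^{-KN^{-4/5}}\le e^{-N^{1/10}/2}\le2N^{-1/10}.
\]
Fix a good $\mathcal G$ and a query $w$. Call $h$ and the functions of levels above $j$ hidden. Let $Y$ be the restriction to $U_j$ of the best hidden function for $w$. Hidden functions and level-$j$ functions all agree outside $U_j$. So the two oracles differ on $w$ only if $Y$ lies in the halfspace of vectors that strictly beat all of level $j$. This halfspace has measure at most $N^{-4/5}$.

Condition further on $B=U_{j+1}$. The hidden functions equal $h$ outside $B$, so the choice of the best one depends only on their restrictions to $B$. Each of these at most $N$ restrictions is uniform, and together they are independent of $h|_{U_j\setminus B}$. Lemma~\ref{lem:hide} therefore applies. Given $\mathcal G$, the oracles differ on $w$ with probability at most $N^{1/4}N^{-2/5}=N^{-3/20}$.

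\emph{Adaptive queries.} Let $r$ be the number of rounds $t\le k3^j$ with $x_t\in U_j$. Given $\mathcal G$, the restricted run is determined by $r$ labels. Its queries thus lie in a list of at most $2^rQ$ vectors determined by $\mathcal G$. If the oracles agree on this list, the two runs coincide. Since $\E2^r=(1+3^{-j})^{k3^j}\le e^k\le N^{1/10}$, the runs differ with probability at most
\[
QN^{1/10}N^{-3/20}+2N^{-1/10}\le N^{-1/25}+2N^{-1/10}\le N^{-1/100}\le1/T.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:smooth}}]
Let $\Rel_t=\E\sup_f[-L_t(f)+\sum_{i=1}^n\xi_i(f(z_i))]$. Then $\Rel_0$ is the first term of the bound, and $\Rel_T\ge-\inf_fL_T(f)$ by Jensen's inequality. Inequality \eqref{eq:round} was proved for each fixed $x$, and now $\E\sup_fS(f)=\Rel_{t-1}$. Together with \eqref{eq:incr}, it gives
\[
\E\,\ell(\hat y_t,y_t)+\Rel_t-\Rel_{t-1}\le\E_\omega\Gamma_\omega(x_t),\qquad
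\Gamma_\omega(x)=\E_{S,\xi_0}\big[5\,\xi_0(g(x))-d(g(x),\mu_\omega(x))^2\big].
\]
Fix the past and $\omega$, and let $B=\{x:\Gamma_\omega(x)>0\}$. By smoothness, $\E\,\Gamma_\omega(x_t)\le\sigma^{-1}\E_{x\sim D}[\Gamma_\omega(x)\mathbf 1_B(x)]$. Symmetrize as in \eqref{eq:symm}, with the sum now restricted to the indices for which $z_i\in B$. This bounds the last expectation by $\bar\Off/(n+1)$. Summing over $t$ proves the first claim.

For a finite class $\bar\Off=O(\log N)$, by the proof of Corollary~\ref{cor:rates} or by Theorem~\ref{thm:log}. The exponential maximal inequality, with $\cosh u\le e^{u^2/2}$ or Lemma~\ref{lem:mgf}, gives $\Rel_0=O(\sqrt{n\log N}+\log N)$. Take $n=\lceil(T/\sigma)^{2/3}(\log N)^{1/3}\rceil$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:unknown}}]
Split the rounds by their residue modulo $3$, and run a separate copy of Algorithm~\ref{alg} on each group. On its $k$th round a copy needs two playouts of length at most $k-1$. Each of the other two groups has by then supplied at least $k-1$ covariates. Use an initial segment of one group for $S$, and of the other for $S'$.

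Since the functions $\eta_t$ are fixed, these segments are independent of each other and of all covariates and responses of the copy. The expected loss on each round is therefore the same as with fresh samples, and Theorem~\ref{thm:main} bounds the expected regret of each copy. The total regret is at most the sum of the three regrets.
\end{proof}

\end{document}
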